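# Randomly Coloring Graphs Without Four-Cycles: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hayes proved that heat-bath Glauber dynamics on the $k$-colorings of an $n$-vertex graph of maximum degree $\Delta=\Omega(\log n)$ mixes in $O(n\log n)$ steps in two cases. Either the girth is at least 5 and $k\ge\alpha\Delta$ for a fixed $\alpha>\alpha^*\approx1.763$, or the girth is at least 6 and $k\ge\beta\Delta$ for a fixed $\beta>\beta^*\approx1.489$.

We give one short, self-contained proof of both cases. It reaches $\beta^*$ on every graph with no 4-cycle and $\Delta\ge C(\beta)\log n$. Local uniformity is derived from a mean-one product martingale and a scalar contraction, without any conditional independence.

**Keywords:** Glauber dynamics, graph coloring, local uniformity, martingales, path coupling.

## 1. INTRODUCTION

Heat-bath Glauber dynamics repeatedly picks a random vertex and gives it a random color that none of its neighbors has. Jerrum [11] showed that it mixes rapidly with more than $2\Delta$ colors. Dyer and Frieze [4] and Molloy [16] lowered the ratio $k/\Delta$ to $\alpha^*$ and $\beta^*$, respectively, for graphs of large degree and girth. Their method is to show that the evolving coloring soon looks locally like a uniformly random assignment. This property is called *local uniformity*.

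Hayes [7] reduced the required girth to 5 for $\alpha^*$ and to 6 for $\beta^*$, assuming $\Delta=\Omega(\log n)$. The second case is much harder, and [7] only outlines its proof. A full development of local uniformity occupies the 42 pages of [8]. Combined with the coupling analysis of [5], it gives $\beta^*$ at girth 7 for large constant degree. Hayes and Vigoda [9] found a very short proof for $\alpha^*$ by coupling with the stationary distribution, and Lau and Molloy [12] reached $1.645$ at girth 5 for $\Delta=\Omega(\log^3 n)$.

Recent work goes well below these thresholds. For $k\ge(1+\delta)\Delta$ and large $\Delta$, Jain, Mizgerd and Vigoda [10] prove $O(n\log n)$ mixing of the Metropolis chain at girth 7, and Chen and Liu [3] prove an optimal spectral gap at girth 5. On general graphs, Yang [17] obtains an optimal gap above $(1+1/e)\Delta$ for large $\Delta$, and Mizgerd [15] obtains polynomial mixing for $k\ge\Delta+2$. A gap bound alone does not give $O(n\log n)$ mixing. Boban et al. [1] do prove that bound, for all graphs of large degree and $k\ge(1+\delta)\Delta$, by a long argument using spectral independence, Bochner inequalities and tensorization of entropy.

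### Main Contributions

Let $\beta^*=1.489\ldots$ be the positive solution of $\beta+e^{-1/\beta}=2$. This is a rearrangement of the equation $(1-e^{-1/\beta})^2+\beta e^{-1/\beta}=1$ used in [7].

**THEOREM 1.** *For every $\beta>\beta^*$ there is a constant $C$ with the following property. Let $G$ be a graph with $n\ge2$ vertices, no 4-cycle, and maximum degree $\Delta\ge C\ln n$, and let $k\ge\beta\Delta$. From any initial coloring, after $Cn\ln n$ or more steps, heat-bath Glauber dynamics is within total variation distance $1/n$ of the uniform distribution on proper $k$-colorings.*

Since $\beta^*<\alpha^*$, this contains Theorems 1 and 2 of [7]. It allows triangles, 5-cycles and irregular degrees. We do not treat the application to random graphs in [7].

The mixing bound also follows from [1], so the contribution here is the proof, which is elementary and quotes no result about colorings. For the $\alpha^*$ case alone, the argument of [9] remains shorter, but it does not reach $\beta^*$.

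### Overview

Earlier proofs of local uniformity for the dynamics arrange for the colors near a vertex to be independent, or nearly so. They use paths of disagreement [4, 16], posterior analysis [7], or an auxiliary chain on a partly directed graph [8, 10]. We avoid this step. We divide the indicator that an update avoids a given color by its conditional probability. Products of these ratios have mean exactly one, however the updates depend on each other, and that is enough for a Chernoff bound.

The other ingredients have precedents.

- The coupling is Jerrum's [11]. The quantity $R$ below, and the idea of improving estimates in stages, are Molloy's [16].
- Multi-step path coupling [2] between colorings with no overused color follows [5, 8].
- Lemma 8 is a standard kind of concentration bound for Markov chains (compare [14]). Replacing the number of available colors by its mean is also a step in [1].
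- Local uniformity is compared with a belief-propagation recursion in [6], for the hard-core model. Our square root is the large-degree form of the hard-core potential of [13]. The inequality $\Delta/(k-\Delta)<e$ behind our contraction is the one exploited in [17].

### Organization of the Paper

Section 2 states four lemmas, and Section 3 deduces Theorem 1 from them. Section 4 proves local uniformity. Section 5 proves the three routine lemmas. The next subsection is motivation only.

### The Big Picture

Let $\Lambda_w(c)$ be the sum, over the neighbors of $w$, of the probability that each had of choosing $c$ at its latest update. The indicator that $c$ is available at $w$ is nearly $M_we^{-\Lambda_w(c)}$, where $M_w$ is one of our mean-one products. Without 4-cycles, the factors $M_w$ average out over the neighbors $w$ of a vertex $v$. Also, the number of colors available at $w$ is close to its mean $a_w$. Hence
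$$\Lambda_v(c)\approx\sum_{w\sim v}e^{-\Lambda_w(c)}/a_w .$$
This recursion is the same for every color, and it contracts in the variable $\sqrt\Lambda$. So all colors end up with nearly the same value. The values sum to the degree of $v$, which identifies them.

## 2. MAIN TECHNICAL LEMMAS

**NOTATION 2.** Write $\Gamma(v)$ for the set of neighbors of $v$, $d(v)=|\Gamma(v)|$, and
$$\Gamma^2(v)=\bigcup_{w\in\Gamma(v)}\bigl(\Gamma(w)\setminus\{v\}\bigr).$$
This union is disjoint because $G$ has no 4-cycle. A *coloring* is any map $x:V\to[k]$, proper or not. Put
$$A(x,w)=[k]\setminus x(\Gamma(w)),\qquad A_v(x,w)=[k]\setminus x(\Gamma(w)\setminus\{v\}).$$
Both sets have at least $q:=k-\Delta$ elements.

**DEFINITION 3.** Step $s=0,1,\ldots$ of the dynamics selects a uniformly random vertex $\sigma(s)$ and gives it a uniformly random color $c_s\in A(X_s,\sigma(s))$. This turns $X_s$ into $X_{s+1}$. We call $\sigma$ the *schedule* and write $P$ for the transition matrix. The proper colorings form a closed set on which $P$ is symmetric, so their uniform distribution is stationary.

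The case $k>3\Delta$ is settled at the start of Section 3. Elsewhere we assume $k\le3\Delta$. Since $\beta^*>1.48$, we have $\Delta/q\le2.1$.

We choose three constants in order: a small $\epsilon\in(0,0.1)$, a large integer $T$, and finally $C$. Set
$$L=\lceil20/\epsilon\rceil n,\qquad N=Tn\ge L .$$
As $n>\Delta\ge C\ln n$, both $n$ and $\Delta$ may be assumed large in terms of $\epsilon$ and $T$. In the proofs, all constants implicit in $O(\cdot)$ are absolute.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $n^\kappa e^{-\Delta/\kappa}$, where $\kappa$ depends only on $\epsilon$ and $T$. This notion survives intersections of polynomially many events. For large $C$, the failure probability is at most $n^{-3}$.

**DEFINITION 4.** A coloring is *light* if every color occurs at most $20\Delta$ times on every $\Gamma^2(v)$. It is *very light* if the same holds with $10\Delta$. Define
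$$R(x)=\max_{v,\ c\ne c'}\ \sum_{w\in\Gamma(v)}\frac{\mathbf 1[\,c\in A_v(x,w)\text{ or }c'\in A_v(x,w)\,]}{|A(x,w)|}.$$

The number $R(x)$ bounds the rate at which an isolated disagreement spreads. Our local uniformity statement says that it falls below 1.

**LEMMA 5.** *If $\epsilon$ is small enough in terms of $\beta$, there are $\rho\in(0,1)$ and an integer $T_0\ge L/n$, depending only on $\beta$ and $\epsilon$, such that the following holds for every $T\ge T_0$. If $X_0$ is light, then w.h.p. $R(X_t)\le\rho$ for all $T_0n\le t\le N$.*

The proof is in Section 4. The remaining three lemmas are proved in Section 5.

We couple two copies of the chain by selecting the same vertex in both and coupling the two new colors optimally. Given states $x,y$, let $\gamma_w$ be the probability that the new colors differ when $w$ is selected.

**LEMMA 6.** *Let $k>\Delta$. Suppose $x,y$ differ at $H$ vertices, of which $h_w$ are neighbors of $w$. After one coupled step, the expected Hamming distance is $H+(\sum_w\gamma_w-H)/n$. Moreover,*
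$$\gamma_w\le\frac{h_w}q,\qquad \sum_w\gamma_w\le\frac{\Delta H}{q},\qquad \sum_w\gamma_w\le R(x)H+\frac{H^2}q .$$

**LEMMA 7.**

*(a) Fix at most $20\Delta$ vertices and $L$ consecutive steps. W.h.p. fewer than $\epsilon\Delta$ of these vertices are unselected in these steps.*

*(b) Fix $v$ and $c$. W.h.p. fewer than $\epsilon\Delta$ of the first $N$ steps give color $c$ to a neighbor of $v$.*

*(c) If $X_0$ is light, then $X_N$ is very light with probability at least $1-n^{-3}$. For any $X_0$, the coloring at time $\lceil4n\ln n\rceil$ is very light with probability at least $1-2n^{-3}$.*

**LEMMA 8.** *Fix $X_0$, and let $a(w,t)=\mathrm E|A(X_t,w)|$. W.h.p., for all $w$ and all $t\le N$, the number $|A(X_t,w)|$ is within $\epsilon\Delta$ of $a(w,t)$.*

## 3. PROOF OF THEOREM 1

Let $H_t$ be the Hamming distance between coupled copies $X_t,Y_t$. If $k>3\Delta$, Lemma 6 gives $\mathrm EH_{t+1}\le(1-\frac1{2n})\mathrm EH_t$. Then $\Pr(X_t\ne Y_t)\le1/n$ for $t\ge4n\ln n$, and we are done. From now on $k\le3\Delta$.

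**One disagreement.** Suppose $X_0,Y_0$ are light and differ at one vertex. By Lemma 6, a step increases $H_t$ with probability at most $3H_t/n$, and then only by 1. Therefore $\mathrm EH_t\le(1+3/n)^t$ and $\mathrm EH_t^2\le(1+9/n)^t$.

For $T_0n\le t<N$, apply the last bound of Lemma 6 when $R(X_t)\le\rho$, and use $\sum_w\gamma_w\le n$ otherwise. By Lemma 5,
$$\mathrm EH_{t+1}\le\Bigl(1-\frac{1-\rho}n\Bigr)\mathrm EH_t+\frac{e^{9T}}{nq}+n^{-3}.$$
Choosing first $T$ and then $C$ large, we get
$$\mathrm EH_N\le e^{3T_0-(1-\rho)(T-T_0)}+\frac{Te^{9T}}q+\frac T{n^2}\le\frac12. \tag{1}$$

**Path coupling.** Let $\phi(t)$ be the maximum of $\|P^t(x,\cdot)-P^t(y,\cdot)\|_{TV}$ over light $x,y$ that differ at one vertex.

Suppose $x,y$ are very light and differ at $H$ vertices. Change $x$ into $y$ one vertex at a time. Each color class of an intermediate coloring lies in the union of the corresponding classes of $x$ and $y$, so all these colorings are light. Hence
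$$\|P^t(x,\cdot)-P^t(y,\cdot)\|_{TV}\le H\phi(t). \tag{2}$$

Apply (2) to the pair $X_N,Y_N$ above. By (1) and Lemma 7(c),
$$\phi(t+N)\le\tfrac12\phi(t)+2n^{-3}.$$
Thus $\phi(jN)\le5n^{-3}$ for $j=\lceil3\log_2n\rceil$.

Finally, run two copies from arbitrary colorings for $\lceil4n\ln n\rceil$ steps. Both are then very light, except with probability $4n^{-3}$. By (2), after $jN$ further steps their laws are within $5n^{-2}+4n^{-3}\le1/n$ of each other. Averaging the second initial coloring over the stationary distribution proves the theorem. $\square$

## 4. ESTABLISHING LOCAL UNIFORMITY

Fix a light $X_0$. For a time $t$ and a vertex $w$, let $t_w$ be the last step $s<t$ that selects $w$, with $t_w=0$ if there is none.

### 4.1 A Product Martingale

For a set $B$ of one or two colors, let
$$p_s(B)=\frac{|B\cap A(X_s,\sigma(s))|}{|A(X_s,\sigma(s))|}\le\frac2q .$$
This is the probability that $c_s\in B$, given the whole schedule and all earlier colors. We write $c$ for $\{c\}$. For a set $J$ of steps determined by the schedule, define
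$$M(J,B)=\prod_{s\in J}\frac{\mathbf 1[c_s\notin B]}{1-p_s(B)} .$$
Each factor has conditional mean 1. Removing the factors from last to first gives
$$\mathrm E\bigl(M(J,B)\mid\sigma\bigr)=1. \tag{3}$$
If $|J|\le\Delta$, then $0\le M(J,B)\le(1-2/q)^{-\Delta}\le e^9$, and
$$\prod_{s\in J}\mathbf 1[c_s\notin B]=M(J,B)\exp\Bigl(-\sum_{s\in J}p_s(B)\Bigr)+O(1/\Delta). \tag{4}$$

For $w\in\Gamma(v)$, write $M_v(w,t,B)=M(J,B)$, where $J$ consists of the steps $t_u$ for those $u\in\Gamma(w)\setminus\{v\}$ that are selected before time $t$.

**LEMMA 9.** *Fix $v$ and $B$. For each $w\in\Gamma(v)$, let a time $s_w$ and a weight $b_w\in[0,1/q]$ be determined by the schedule. Then w.h.p.*
$$\Bigl|\sum_{w\in\Gamma(v)}b_w\bigl(M_v(w,s_w,B)-1\bigr)\Bigr|\le\epsilon .$$

**PROOF.** Condition on the schedule, and put $M_w=M_v(w,s_w,B)$. The sets $\Gamma(w)\setminus\{v\}$ are disjoint, so different $M_w$ involve disjoint sets of steps. By (3), the product of any subfamily of the $M_w$ has mean 1.

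Let $\theta=\pm\epsilon e^{-18}/6$ and $\xi_w=\theta qb_w(M_w-1)$. Expanding the product shows that $\mathrm E\prod_w(1+\xi_w)=1$. Since $|\xi_w|\le|\theta|e^9\le1/2$, we have $e^{\xi_w}\le(1+\xi_w)e^{\xi_w^2}$. Consequently
$$\mathrm E\exp\Bigl(\sum_w\xi_w\Bigr)\le\exp(\theta^2e^{18}\Delta).$$
By Markov's inequality and $q\ge\Delta/3$, each tail has probability at most
$$\exp(-|\theta|\epsilon q+\theta^2e^{18}\Delta)\le\exp(-\epsilon^2e^{-18}\Delta/36).\qquad\square$$

### 4.2 A Formula for Availability

Define
$$\Lambda(v,t,c)=\sum_{w\in\Gamma(v)}\frac{\mathbf 1[c\in A_v(X_{t_w},w)]}{|A(X_{t_w},w)|}.$$
If $w$ is selected before time $t$, its term is at least $p_{t_w}(c)$, with equality when $X_{t_w}(v)\ne c$.

We compare $\Lambda$ with a quantity that depends on the schedule but on no color. Using the numbers $a(w,t)\ge q$ from Lemma 8, set $\mu(v,0)=0$ and
$$\mu(v,t)=\sum_{w\in\Gamma(v)}\frac{e^{-\mu(w,t_w)}}{a(w,t_w)}\qquad(t\ge1).$$
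This is a valid recursion because $t_w<t$. Both $\Lambda$ and $\mu$ lie in $[0,2.1]$.

Let $\mathcal G$ be the event that the following hold for all $v,c,B$ and all $t\le N$.

- **(G1)** In any $L$ consecutive steps among the first $N$, fewer than $\epsilon\Delta$ neighbors of $v$ are unselected.
- **(G2)** Fewer than $\epsilon\Delta$ vertices of $\Gamma^2(v)$ with initial color $c$ are unselected in the first $L$ steps.
- **(G3)** Fewer than $\epsilon\Delta$ of the first $N$ steps give color $c$ to a neighbor of $v$.
- **(G4)** $|A(X_t,v)|$ is within $\epsilon\Delta$ of $a(v,t)$.
- **(G5)** The inequality of Lemma 9 holds for each of these three choices of $(s_w,b_w)$:
$$\Bigl(t_w,\ \frac{e^{-\mu(w,t_w)}}{a(w,t_w)}\Bigr),\qquad\Bigl(t_w,\ \frac1q\Bigr),\qquad\Bigl(t,\ \frac{e^{-|B|d(w)/k}}{a(w,t)}\Bigr).$$

By Lemmas 7–9, $\mathcal G$ holds w.h.p. Lightness of $X_0$ is what allows Lemma 7(a) to give (G2).

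**LEMMA 10.** *Assume $\mathcal G$, and fix $v$ and $B$. All but at most $5\epsilon\Delta$ neighbors $w$ of $v$ satisfy, for every $2L\le t\le N$,*
$$\mathbf 1[B\subseteq A_v(X_t,w)]=M_v(w,t,B)\exp\Bigl(-\sum_{c\in B}\Lambda(w,t,c)\Bigr)+O(\epsilon). \tag{5}$$

**PROOF.** Discard $w$ in any of three cases:

1. $w$ is unselected in the first $L$ steps.
2. $w$ is given a color from $B$ in the first $N$ steps.
3. Some $u\in\Gamma(w)\setminus\{v\}$ with $X_0(u)\in B$ is unselected in the first $L$ steps.

Each $u\in\Gamma^2(v)$ is adjacent to only one $w\in\Gamma(v)$, so (G1)–(G3) show that at most $5\epsilon\Delta$ vertices are discarded.

Take a remaining $w$, and let $J$ be the set of steps defining $M_v(w,t,B)$. Since case 3 fails, the left side of (5) equals $\prod_{s\in J}\mathbf 1[c_s\notin B]$. Since cases 1 and 2 fail, $X_s(w)\notin B$ for $L\le s\le N$.

By (G1), all but $\epsilon\Delta$ neighbors $u$ of $w$ have $t_u\ge t-L\ge L$. For these $u$ and for $c\in B$, the term of $u$ in $\Lambda(w,t,c)$ is exactly $p_{t_u}(c)$. Every term of $\Lambda(w,t,c)$ and every $p_s(c)$ is at most $1/q$. Hence $\sum_{s\in J}p_s(c)=\Lambda(w,t,c)+O(\epsilon)$, and (4) gives (5). $\square$

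### 4.3 Proof of Lemma 5

**Step 1: all colors behave alike.** Assume $\mathcal G$. Let $D_j$ be the maximum of
$$\bigl|\sqrt{\Lambda(v,t,c)}-\sqrt{\mu(v,t)}\bigr|$$
over all $v,c$ and $jL\le t\le N$. We claim that, for $j\ge2$ with $(j+1)L\le N$,
$$D_{j+1}\le0.9\,D_j+O(\sqrt\epsilon). \tag{6}$$

Fix $v$, $c$ and $(j+1)L\le t\le N$. Let $W$ be the set of neighbors $w$ of $v$ that satisfy Lemma 10 for $B=\{c\}$ and have $t_w\ge jL$. By (G1), $W$ omits at most $6\epsilon\Delta$ neighbors. Put
$$m_w=\frac{M_v(w,t_w,c)}{a(w,t_w)}=O(1/\Delta).$$
Then
$$\Lambda(v,t,c)=\sum_{w\in W}m_we^{-\Lambda(w,t_w,c)}+O(\epsilon),$$
$$\mu(v,t)=\sum_{w\in W}m_we^{-\mu(w,t_w)}+O(\epsilon),$$
$$\sum_{w\in W}m_w\le\Delta/q+\epsilon\le2.2 .$$
The first line follows from (5) and (G4). The other two follow from the first two choices in (G5).

The function $r\mapsto e^{-r^2/2}$ is $e^{-1/2}$-Lipschitz. So the triangle inequality in $\ell^2$ gives
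$$\begin{aligned}\bigl|\sqrt{\Lambda(v,t,c)}-\sqrt{\mu(v,t)}\bigr|&\le\Bigl(\sum_{w\in W}m_w\bigl(e^{-\Lambda(w,t_w,c)/2}-e^{-\mu(w,t_w)/2}\bigr)^2\Bigr)^{1/2}+O(\sqrt\epsilon)\\&\le\sqrt{2.2/e}\;D_j+O(\sqrt\epsilon).\end{aligned}$$
This proves (6), because $2.2/e<0.81$.

Let $j_0$ be the least integer with $0.9^{j_0-2}\le\sqrt\epsilon$, and set $T_0=j_0L/n$. Since $D_2\le2$, we obtain $D_{j_0}=O(\sqrt\epsilon)$. For the rest of the proof, $T_0n\le t\le N$.

We now know that $\Lambda(v,t,c)=\mu(v,t)+O(\sqrt\epsilon)$ for every $c$. The set $A_v(x,w)$ is $A(x,w)$ with at most one color added, so $\sum_c\Lambda(v,t,c)=d(v)+O(1)$. Averaging over $c$ identifies $\mu(v,t)$, and shows that on $\mathcal G$,
$$\Lambda(v,t,c)=d(v)/k+O(\sqrt\epsilon)\qquad\text{for all }v,c. \tag{7}$$

**Step 2: the number of available colors.** Fix $w$ and put $z_w=e^{-d(w)/k}$. Let $J$ consist of the steps $t_u$ for those $u\in\Gamma(w)$ that are selected before time $t$. Then $\sum_{s\in J}p_s(c)\le\Lambda(w,t,c)$ for every $c$. On $\mathcal G$, by (G1), (4) and (7),
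$$|A(X_t,w)|\ge\sum_c\prod_{s\in J}\mathbf 1[c_s\ne c]-\epsilon\Delta\ge z_w\sum_cM(J,c)-O(\sqrt\epsilon\,k).$$
Multiply by $\mathbf 1_{\mathcal G}$ and take expectations. By (3), $\mathrm E(M(J,c)\mathbf 1_{\mathcal G})\ge1-e^9n^{-3}$. As $z_w\ge1/e$, this yields
$$a(w,t)\ge\bigl(1-O(\sqrt\epsilon)\bigr)\,kz_w. \tag{8}$$

**Step 3: the bound on $R$.** Assume $\mathcal G$, and fix $v$ and $c\ne c'$. For each of $B=\{c\},\{c'\},\{c,c'\}$,
$$\sum_{w\in\Gamma(v)}\frac{\mathbf 1[B\subseteq A_v(X_t,w)]}{|A(X_t,w)|}=\sum_{w\in\Gamma(v)}\frac{M_v(w,t,B)\,z_w^{|B|}}{a(w,t)}+O(\sqrt\epsilon)=\sum_{w\in\Gamma(v)}\frac{z_w^{|B|}}{a(w,t)}+O(\sqrt\epsilon).$$
The first equality uses Lemma 10, (7) and (G4). The second is the third choice in (G5).

By inclusion–exclusion and (8), the sum in the definition of $R(X_t)$ is
$$\sum_{w\in\Gamma(v)}\frac{2z_w-z_w^2}{a(w,t)}+O(\sqrt\epsilon)\le\sum_{w\in\Gamma(v)}\frac{2-z_w}k+O(\sqrt\epsilon)\le\frac{2-e^{-1/\beta}}\beta+O(\sqrt\epsilon).$$
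Since $\beta>\beta^*$, we have $2-e^{-1/\beta}<\beta$. For small enough $\epsilon$, the right side is therefore at most some $\rho<1$. $\square$

## 5. TECHNICAL LEMMAS

### 5.1 Proof of Lemma 6

Selecting $w$ removes any old disagreement at $w$ and creates one there with probability $\gamma_w$. This gives the formula for the expectation.

The uniform distributions on sets $A$ and $A'$ are at total variation distance
$$\frac{\max(|A\setminus A'|,|A'\setminus A|)}{\max(|A|,|A'|)}.$$
Hence $\gamma_w\le h_w/|A(x,w)|\le h_w/q$. Also $\sum_wh_w\le\Delta H$. This proves the first two bounds.

Suppose $v$ is the only disagreeing neighbor of $w$. Then $\gamma_w=0$ unless $x(v)$ or $y(v)$ lies in $A_v(x,w)$. So the vertices with $h_w=1$ contribute at most $R(x)H$ to $\sum_w\gamma_w$. Those with $h_w\ge2$ contribute at most $\sum_wh_w(h_w-1)/q$. This is at most $H^2/q$, since two vertices have at most one common neighbor. $\square$

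### 5.2 Proof of Lemma 7

(a) A union bound over the possible unselected sets gives failure probability at most $2^{20\Delta}(1-\epsilon\Delta/n)^L\le(2/e)^{20\Delta}$.

(b) Given the past, a step gives $c$ to a neighbor of $v$ with probability at most $\Delta/(nq)\le3/n$. With $m=\lceil\epsilon\Delta\rceil$, the failure probability is at most $\binom Nm(3/n)^m\le(3eT/m)^m\le e^{-\epsilon\Delta}$.

(c) Fix $v$, $c$ and a time $t$, and condition on the schedule. At most $\Delta^2$ steps are last updates before $t$ of vertices in $\Gamma^2(v)$. Given the past, each chooses $c$ with probability at most $1/q$. The probability that $9\Delta$ or more of them do so is at most
$$\binom{\Delta^2}{9\Delta}q^{-9\Delta}\le(e/3)^{9\Delta}.$$
It remains to count the vertices of $\Gamma^2(v)$ with initial color $c$ that have never been selected. If $X_0$ is light and $t=N$, then by (a) there are w.h.p. fewer than $\epsilon\Delta$. If $t=\lceil4n\ln n\rceil$, every vertex of $G$ has been selected, except with probability $ne^{-t/n}\le n^{-3}$. A union bound over $v$ and $c$ finishes the proof. $\square$

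### 5.3 Proof of Lemma 8

For a function $f$ of colorings, let $\delta_u(f)$ be the largest change in $f$ caused by recoloring $u$. Couple two states that differ only at $u$. The bound $\gamma_w\le h_w/q$ gives
$$\delta_u(Pf)\le\delta_u(f)+\frac1{nq}\sum_{w\in\Gamma(u)}\delta_w(f).$$
Thus applying $P$ multiplies each of $\max_u\delta_u$ and $\sum_u\delta_u$ by at most $1+3/n$.

Take $f=|A(\cdot,w)|$, for which $\delta_u(f)\le\mathbf 1[u\in\Gamma(w)]$, and put $K=e^{3T}$. Every function $g=P^rf$ with $r\le N$ then has $\max_u\delta_u(g)\le K$ and $\sum_u\delta_u(g)^2\le K^2\Delta$.

Fix $t\le N$. The martingale $Z_s=(P^{t-s}f)(X_s)$ runs from $Z_0=a(w,t)$ to $Z_t=|A(X_t,w)|$. Its increment at step $s$ is $\xi-\mathrm E(\xi\mid X_s)$, where
$$\xi=g(X_{s+1})-g(X_s),\qquad g=P^{t-s-1}f .$$
Since $|\xi|\le\delta_{\sigma(s)}(g)$, we have $|\xi|\le K$ and $\mathrm E(\xi^2\mid X_s)\le K^2\Delta/n$.

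Use $e^r\le1+r+r^2$ for $|r|\le1$ at each step. For $|\theta|\le1/K$, this gives
$$\mathrm E\,e^{\theta(Z_t-Z_0)}\le e^{\theta^2K^2T\Delta}.$$
Taking $\theta=\pm\epsilon/(2K^2T)$, we obtain
$$\Pr(|Z_t-Z_0|>\epsilon\Delta)\le2e^{-\epsilon^2\Delta/(4K^2T)}.$$
A union bound over $w$ and $t$ completes the proof. $\square$

## 6. REFERENCES

[1] M. Boban, X. Chen, W. Feng, H. Guo, J. Liu, K. Liu, X. Yang, and X. Zhang. Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738.

[2] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In *Proc. 38th FOCS*, pages 223–231, 1997.

[3] X. Chen and K. Liu. A spectral local-to-global principle for spin systems on graphs with girth at least five. arXiv:2608.25491.

[4] M. Dyer and A. Frieze. Randomly colouring graphs with lower bounds on girth and maximum degree. *Random Structures and Algorithms*, 23:167–179, 2003.

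[5] M. Dyer, A. Frieze, T. P. Hayes, and E. Vigoda. Randomly coloring constant degree graphs. *Random Structures and Algorithms*, 43(2):181–200, 2013.

[6] C. Efthymiou, T. P. Hayes, D. Štefankovič, E. Vigoda, and Y. Yin. Convergence of MCMC and loopy BP in the tree uniqueness region for the hard-core model. arXiv:1604.01422.

[7] T. P. Hayes. Randomly coloring graphs of girth at least five. In *Proc. 35th STOC*, 2003.

[8] T. P. Hayes. Local uniformity properties for Glauber dynamics on graph colorings. *Random Structures and Algorithms*, 43(2):139–180, 2013.

[9] T. P. Hayes and E. Vigoda. Coupling with the stationary distribution and improved sampling for colorings and independent sets. *Annals of Applied Probability*, 16(3), 2006.

[10] V. Jain, C. Mizgerd, and E. Vigoda. Sampling colorings close to the maximum degree: non-Markovian coupling and local uniformity. arXiv:2604.11938.

[11] M. Jerrum. A very simple algorithm for estimating the number of $k$-colourings of a low-degree graph. *Random Structures and Algorithms*, 7:157–165, 1995.

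[12] L. C. Lau and M. Molloy. Randomly colouring graphs with girth five and large maximum degree. In *Proc. LATIN*, 2006.

[13] L. Li, P. Lu, and Y. Yin. Correlation decay up to uniqueness in spin systems. In *Proc. 24th SODA*, 2013.

[14] M. J. Luczak. Concentration of measure and mixing for Markov chains. In *Fifth Colloquium on Mathematics and Computer Science*, DMTCS Proceedings, 2008.

[15] C. Mizgerd. The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings. arXiv:2612.51126.

[16] M. Molloy. The Glauber dynamics on colorings of a graph with high girth and maximum degree. In *Proc. 34th STOC*, pages 91–98, 2002.

[17] X. Yang. Glauber dynamics for sampling colorings: rapid mixing above $(1+1/e)\Delta$ via hidden hard-core models. arXiv:2611.04699.
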